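\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bracket}[1]{\left\langle#1\right\rangle}

\title{On random vectors for which a rotation is an optimal transport map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how large the support of a random vector $X$ in $\R^2$ can be if the rotation $R_\theta$ is itself an optimal transport map from $X$ to $R_\theta X$. We show that for $0<\theta\leq\frac\pi2$ its Hausdorff dimension is at most $2-\sqrt{\tan(\theta/2)}$, and that the supremum $D(\theta)$ of the possible dimensions satisfies $2-D(\theta)\asymp\sqrt\theta$ and $D(\theta)-1\asymp\cos^2\theta$. Both orders are attained by von Koch curves, for which we find the exact angle at which the rotation stops being optimal. For densities on the unit disc bounded by a large constant $M$, the least possible excess cost of the rotation is $M^{-\Theta(1/\sqrt\theta)}$. We extend the dimension estimates to affine maps. Finally, we obtain exact Wasserstein distances between rotated letters, and the sharp order of dependence on the Lipschitz constant in Balogh's theorem on characteristic sets in the first Heisenberg group.
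\end{abstract}

\maketitle

\section{Introduction}

Translated, dilated, and rotated copies of one probability measure are standard test cases for manifold learning in Wasserstein space \cite{wassmap,negrini}. Translations and positive dilations are optimal transport maps, so the distances they produce are explicit. Rotations are harder. Hamm and Korzeniowski \cite{HK} bound $W_2(X,R_\theta X)$ from below in terms of means and covariances. They set aside the obvious upper bound
\begin{equation}\label{EQN:Trivial}
W_2(X,R_\theta X)^2\leq \E|X-R_\theta X|^2=2(1-\cos\theta)\,\E|X|^2
\end{equation}
on the basis of Brenier's theorem \cite{brenier}, since $R_\theta$ is not a gradient. This reasoning does exclude equality for absolutely continuous laws. However, their models of handwritten letters are measures on curves, and their example of a line segment gives equality in \eqref{EQN:Trivial} for $|\theta|\leq\frac\pi2$. The point is that a rotation can agree with the gradient of a convex function on a thin set.

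This paper asks how thin the set must be. Let $D(\theta)$ be the supremum of the Hausdorff dimension of the support of $X$, taken over all planar $X$ for which \eqref{EQN:Trivial} is an equality. One might expect that $D(\theta)\leq1$. In fact $D(\theta)>1$ for every acute angle, and Theorem \ref{THM:Main} shows that
\[
D(\theta)\leq 2-\sqrt{\tan(\theta/2)},\qquad 2-D(\theta)\asymp\sqrt\theta,\qquad D(\theta)-1\asymp\cos^2\theta
\]
on $(0,\frac\pi2]$, where $\asymp$ means that each side is at most an absolute constant times the other. For instance, a measure whose support is the classical von Koch curve is transported optimally by $R_\theta$ up to the angle $\arctan\frac{5}{9\sqrt3}\approx17.8^\circ$, and no further. Theorem \ref{THM:Gap} gives the corresponding quantitative statement for bounded densities, and Theorem \ref{THM:Affine} treats affine maps of $\R^n$.

The closest earlier results that we know of concern functions with prescribed gradient, a subject begun by Alberti \cite{alberti}. Balogh \cite{balogh} showed that the set on which a $C^{1,1}$ function satisfies $\nabla u(z)=(-z_2,z_1)$ has dimension less than $2$, and that this dimension can be arbitrarily close to $2$. Alberti, Massaccesi, and Merlo \cite{AMM} recently extended such examples to all $C^1$ distributions of planes. Through the change of variables in Lemma \ref{LEM:Minty}, Balogh's results correspond to the qualitative facts that $D(\theta)<2$ and $D(\theta)\to2$ as $\theta\to0$. To our knowledge the sharp rate was not known in that setting either, and we supply it in Corollary \ref{COR:Balogh}. On the transport side, it goes back to Asplund \cite{asplund} that $R_\theta$ satisfies the monotonicity inequality for all $N$-point cycles in the plane exactly when $|\theta|\leq\pi/N$. The recovery of planar rotations by discrete optimal transport, in a regression setting, is studied in \cite{britos}.

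\subsection{Notation and definitions}

All random vectors have finite second moment, and $W_2(X,Y)$ is the quadratic Wasserstein distance between the laws of $X$ and $Y$. For $A\in\R^{n\times n}$, let
\[
\Gap(X,A):=\E|X-AX|^2-W_2(X,AX)^2\geq0.
\]
This is the \textit{Monge gap} of Uscidda and Cuturi \cite{uscidda}. Replacing $AX$ by $AX+b$ changes both terms by the same amount, so translations may be ignored.

We call $S\subset\R^n$ \textit{$A$-admissible} if $A$ is cyclically monotone on $S$, that is,
\begin{equation}\label{EQN:CM}
\sum_{i=1}^N\bracket{Ax_i,x_{i+1}-x_i}\leq0\quad\text{for all }N\text{ and all }x_1,\dots,x_N\in S,\quad x_{N+1}:=x_1.
\end{equation}
Subsets and closures of admissible sets are admissible. We set
\[
D(A):=\sup\{\dim_H S: S\text{ is compact and $A$-admissible}\},\qquad D(\theta):=D(R_\theta).
\]

In the plane, $J=R_{\pi/2}$, $x\wedge y=\bracket{Jx,y}$, and $\curl v=\partial_1v_2-\partial_2v_1$. The signed area of a closed polygon is $[x_1,\dots,x_N]:=\frac12\sum_{i=1}^N x_i\wedge x_{i+1}$. We write $|E|$ for Lebesgue measure and $E^t=\{x:\dist(x,E)\leq t\}$ for parallel sets.

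\subsection{Criteria for optimality}

We rely on the following form of the theorems of Knott--Smith, Brenier, and Rockafellar. Here $\varphi^*$ is the Legendre transform of $\varphi$.

\begin{theorem}[{\cite[Chapter 2]{villani}}]\label{THM:Duality}
A coupling of $X$ and $Y$ is optimal if and only if its support is cyclically monotone. A nonempty set is cyclically monotone if and only if it lies in the graph of $\partial\varphi$ for a proper, lower semicontinuous, convex $\varphi$. Moreover, there is such a function for which $\E[\varphi(X)]+\E[\varphi^*(Y)]$ equals the maximum of $\E\bracket{X,Y}$ over all couplings.
\end{theorem}

Thus $\Gap(X,A)=0$ exactly when the support of $X$ is $A$-admissible. Every nonempty compact set is the support of a probability measure, so the two definitions of $D(\theta)$ agree. For rotations, admissibility is an isoperimetric condition.

\begin{proposition}\label{PROP:Polygon}
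A set $S\subset\R^2$ is $R_\theta$-admissible if and only if every closed polygon with vertices in $S$ satisfies
\begin{equation}\label{EQN:Polygon}
4|\sin\theta|\,\big|[x_1,\dots,x_N]\big|\leq\cos\theta\sum_{i=1}^N|x_{i+1}-x_i|^2.
\end{equation}
\end{proposition}

\begin{proof}
Since $R_\theta=\cos\theta\, I+\sin\theta\, J$, the sum in \eqref{EQN:CM} equals
\[
-\tfrac12\cos\theta\sum_i|x_{i+1}-x_i|^2+2\sin\theta\,[x_1,\dots,x_N].
\]
Reversing the cycle changes the sign of the second term only.
\end{proof}

It therefore suffices to consider $\theta\in(0,\pi]$. Taking $N=2$ shows that $D(\theta)=0$ for $\theta>\frac\pi2$. For $\theta=\frac\pi2$ the admissible sets are the subsets of lines, so $D(\frac\pi2)=1$. Also, a set that is admissible for some angle in $(0,\frac\pi2]$ is admissible for all smaller ones.

Our second tool is the parametrization of Minty \cite{minty} and Moreau \cite{moreau}. If $\varphi$ is proper, lower semicontinuous, and convex on $\R^n$, then each $z\in\R^n$ is uniquely of the form $z=p+q$ with $q\in\partial\varphi(p)$. The map $G_\varphi(z):=p-q$ is $1$-Lipschitz and is the gradient of a $C^1$ function. The following inequality is due to Carlier.

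\begin{lemma}[\cite{carlier}]\label{LEM:Minty}
For all $x,y\in\R^n$,
\[
\varphi(x)+\varphi^*(y)-\bracket{x,y}\geq\tfrac14\,|G_\varphi(x+y)-(x-y)|^2.
\]
Both sides vanish if $y\in\partial\varphi(x)$.
\end{lemma}

\begin{proof}
Write $x+y=p+q$ as above. Then $\varphi(x)\geq\varphi(p)+\bracket{q,x-p}$ and $\varphi^*(y)\geq\bracket{p,y}-\varphi(p)$. The left side is thus at least $\bracket{q-y,x-p}=|x-p|^2$, which is the right side. The last claim is the equality case of the Fenchel--Young inequality.
\end{proof}

\section{Dimension of optimally rotated random vectors}

We first prove a sublevel set estimate for planar vector fields, which gives the main upper bound for $D(\theta)$. We then compute the critical angles of the von Koch curves, which give the lower bounds.

\subsection{Vector fields with positive curl}

We need a classical fact about parallel sets, which goes back to Fiala \cite{fiala} and Sz.-Nagy \cite{nagy} (see also \cite{FM}). We recall its short proof.

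\begin{lemma}\label{LEM:Parallel}
If $K\subset\R^2$ is nonempty, compact, and connected, then $t\mapsto|K^t|-\pi t^2$ is concave on $[0,\infty)$.
\end{lemma}

\begin{proof}
Let $F\subset K$ be a finite $\varepsilon$-net, so that the union of discs $F^t$ is connected for $t\geq\varepsilon$. The derivative of $|F^t|$ is the perimeter $t\Theta(t)$, where $\Theta(t)$ is the total angle of the circular arcs forming $\partial F^t$. The function $\Theta$ is continuous. It is smooth except at the finitely many $t$ for which two of the circles are tangent or three are concurrent.

At the $j$-th corner of $\partial F^t$, let $\alpha_j\in(0,\pi)$ be the angle between the two radii. As $t$ increases, each of the two arcs ending at this corner loses angle at the rate $t^{-1}\tan(\alpha_j/2)$. By the Gauss--Bonnet formula,
\[
(t\Theta)'=\Theta-\sum_j2\tan\frac{\alpha_j}{2}\leq\Theta-\sum_j\alpha_j=2\pi\chi(F^t)\leq2\pi.
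\]
Hence $|F^t|-\pi t^2$ is concave on $[\varepsilon,\infty)$. Since $K^{t-\varepsilon}\subset F^t\subset K^t$ and $|K^t|$ is continuous in $t\geq0$, we may let $\varepsilon\to0$.
\end{proof}

For simply connected domains, the next inequality follows from the method of interior parallels \cite{makai}. We need it with no dependence on the number of holes, and for this we use a distance function for which crossing a hole costs nothing.

\begin{proposition}\label{PROP:Iso}
Let $v:\R^2\to\R^2$ be Lipschitz with $\curl v\geq\kappa>0$ almost everywhere. Let $U$ be the interior of a smoothly bounded compact region, not necessarily connected, with perimeter $P$. Then
\[
\kappa|U|^2\leq2P\int_U|v|.
\]
\end{proposition}

\begin{proof}
For a closed set $E$, put $\ell(E)=\limsup_{t\downarrow0}|E^t\setminus E|/t$. Clearly $\ell(E\cup E')\leq\ell(E)+\ell(E')$.

Suppose that $E$ is closed and connected, and that its complement lies in an open disc $B$ of radius $r_0$. Then $K=E\cap\overline B$ is the image of $E$ under the nearest point projection onto $\overline B$, so it is connected. Moreover,
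\[
|K^t|=\pi(r_0+t)^2-|\R^2\setminus E|+|E^t\setminus E|.
\]
By Lemma \ref{LEM:Parallel}, $t\mapsto|E^t\setminus E|$ is concave. For such $E$ we therefore have
\begin{equation}\label{EQN:Ell}
|E^t\setminus E|\leq t\,\ell(E),\qquad \ell(E^t)\leq\ell(E).
\end{equation}

Let $H_0,\dots,H_N$ be the components of $\R^2\setminus U$, with $H_0$ unbounded. They are at positive distances from one another, and $\sum_i\ell(H_i)=P$. Give the edge $ij$ of the complete graph on $\{0,\dots,N\}$ the length $\dist(H_i,H_j)$, and let $\delta_i$ be the length of a shortest path from $0$ to $i$. Define
\[
\psi(x)=\min_i\big(\delta_i+\dist(x,H_i)\big).
\]
This function is nonnegative and $1$-Lipschitz. It equals $\delta_i$ on $H_i$, because $\delta_i\leq\delta_j+\dist(H_i,H_j)$ for all $j$. So $\psi$ has compact support, and $\nabla\psi=0$ almost everywhere outside $U$. Integrating by parts,
\begin{equation}\label{EQN:Parts}
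\kappa\int_U\psi\leq\int_{\R^2}\psi\curl v=-\int_U\nabla\psi\wedge v\leq\int_U|v|.
\end{equation}

It remains to bound $\int_U\psi$ from below. Consider
\[
E(s):=\{\psi\leq s\}=\bigcup_{\delta_i\leq s}H_i^{\,s-\delta_i},\qquad s\geq0.
\]
If $i\neq0$ occurs in this union and $j$ precedes $i$ on a shortest path, then $H_j^{\,s-\delta_j}$ meets $H_i$. Hence $E(s)$ is connected, and \eqref{EQN:Ell} applies to it. If $\delta<\delta'$ are consecutive values among the $\delta_i$, then
\[
E(s)=E(\delta)^{s-\delta}\quad(\delta\leq s<\delta'),\qquad E(\delta')=E(\delta)^{\delta'-\delta}\cup\bigcup_{\delta_i=\delta'}H_i.
\]
The first formula holds for all $s\geq\delta$ when $\delta$ is the largest value. Starting from $E(0)=H_0$, induction with \eqref{EQN:Ell} gives
\[
\ell(E(s))\leq\sum_{\delta_i\leq s}\ell(H_i)\leq P.
\]
Since the $H_i$ do not meet $U$, a second induction gives $|E(s)\cap U|\leq Ps$. Consequently,
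\[
\int_U\psi=\int_0^\infty|U\setminus E(s)|\,ds\geq\int_0^{|U|/P}(|U|-Ps)\,ds=\frac{|U|^2}{2P}.
\]
Together with \eqref{EQN:Parts}, this proves the claim.
\end{proof}

We now apply this inequality to all sublevel sets at once.

\begin{theorem}\label{THM:Sublevel}
Let $0<k\leq1$, and let $v:\R^2\to\R^2$ be $1$-Lipschitz with $\curl v\geq\frac{2k}{1+k}$ almost everywhere. Then for every disc $B$ of radius $r_0$ and every $r>0$,
\[
\big|\{z\in B:|v(z)|<r\}\big|\leq16\,|B|\,(r/r_0)^{\sqrt k}.
\]
\end{theorem}

\begin{proof}
Put $\gamma=\sqrt k\leq1$, and note that $\frac{k}{1+k}\geq\frac{\gamma^2}{1+\gamma}$. We may assume $r<r_0/2$, since otherwise the claim is trivial.

The function $d_0=\max\{|v|,\dist(\cdot,B)\}$ is $1$-Lipschitz. Mollifying it at scale $\varepsilon$ and adding $\varepsilon$, we obtain a smooth function $d$ with $|\nabla d|\leq1$ and $d_0\leq d\leq d_0+2\varepsilon$. Its sublevel sets are bounded. Let
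\[
V(s)=|\{d<s\}|,\qquad P(s)=\mathcal H^1(\{d=s\}),\qquad I(s)=\int_{\{d<s\}}d.
\]
By Sard's theorem and Proposition \ref{PROP:Iso}, we have $\gamma^2V(s)^2\leq(1+\gamma)P(s)I(s)$ for almost every $s>0$. The arithmetic--geometric mean inequality then gives
\[
2\gamma sV(s)\leq s^2P(s)+(1+\gamma)I(s).
\]
Integrate over $0<s<\tau$, using the coarea formula for the term with $P$ and Fubini's theorem for the other two. The result is
\[
\gamma\int_{\{d<\tau\}}(\tau^2-d^2)\leq\int_{\{d<\tau\}}d^2+(1+\gamma)\int_{\{d<\tau\}}d\,(\tau-d).
\]
The terms in $d^2$ cancel, leaving $\gamma\tau V(\tau)\leq(1+\gamma)I(\tau)$.

Now let $F(\tau)=\int_0^\tau V(s)\,ds=\tau V(\tau)-I(\tau)$. This function is locally Lipschitz, and the last inequality says that $(1+\gamma)F(\tau)\leq\tau F'(\tau)$ almost everywhere. Hence $\tau^{-1-\gamma}F(\tau)$ is nondecreasing. For $2s\leq r_0$ it follows that
\[
sV(s)\leq F(2s)\leq(2s/r_0)^{1+\gamma}F(r_0)\leq(2s/r_0)^{1+\gamma}\,r_0V(r_0).
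\]
Since $V(r_0)\leq4|B|$, we get $V(s)\leq16|B|(s/r_0)^\gamma$. The set in the statement lies in $\{d<r+2\varepsilon\}$, and letting $\varepsilon\to0$ completes the proof.
\end{proof}

\subsection{Upper bounds for rotations}

Let $0<\theta\leq\frac\pi2$ and $k=\tan(\theta/2)$. The matrix $I+R_\theta$ is a similarity of ratio $2\cos(\theta/2)$, and $I-R_\theta=-kJ(I+R_\theta)$. Given a proper, lower semicontinuous, convex $\varphi$ on $\R^2$, define
\begin{equation}\label{EQN:v}
v(z)=\frac{G_\varphi(z)+kJz}{1+k}.
\end{equation}
This field is $1$-Lipschitz. Since $G_\varphi$ is a gradient, $\curl v=\frac{2k}{1+k}$ almost everywhere, so Theorem \ref{THM:Sublevel} applies. Lemma \ref{LEM:Minty} gives
\begin{equation}\label{EQN:FY}
\varphi(x)+\varphi^*(R_\theta x)-\bracket{x,R_\theta x}\geq\tfrac14|v(x+R_\theta x)|^2,\qquad x\in\R^2.
\end{equation}

\begin{proposition}\label{PROP:Upper}
For $0<\theta\leq\frac\pi2$, every compact $R_\theta$-admissible set $S$ has upper Minkowski dimension at most $2-\sqrt{\tan(\theta/2)}$.
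\end{proposition}

\begin{proof}
Choose $\varphi$ with $R_\theta x\in\partial\varphi(x)$ for all $x\in S$. By \eqref{EQN:FY}, $v$ vanishes on the similar copy $(I+R_\theta)S$ of $S$. Thus $|v|<r$ on the open $r$-neighborhood of this copy. By Theorem \ref{THM:Sublevel}, the neighborhood has area $O(r^{\sqrt k})$ as $r\to0$.
\end{proof}

Near a right angle, triangles alone give a better bound. The argument is an elementary instance of the principle that flatness $\varepsilon$ at all scales forces dimension at most $1+O(\varepsilon^2)$ \cite{MV}.

\begin{proposition}\label{PROP:Flat}
If $0<\theta\leq\frac\pi2$ and $\cot^2\theta<\frac1{12}$, then
\[
D(\theta)\leq\frac{1}{1-\log_4(1+36\cot^2\theta)}.
\]
\end{proposition}

\begin{proof}
Let $S$ be compact and admissible, with diameter $\delta>0$ attained at $a,b\in S$. Every $x\in S$ projects orthogonally into the segment $[a,b]$. If $h$ is its distance from the segment, then \eqref{EQN:Polygon} for the triangle $a,b,x$ gives $2\delta h\leq3\delta^2\cot\theta$. So $S$ lies in a rectangle with sides $\delta$ and $3\delta\cot\theta$. Halving the first side covers $S$ by two compact admissible sets of diameter at most $\eta\delta$, where $\eta=\frac12\sqrt{1+36\cot^2\theta}<1$. Iterating, we find that $\dim_HS\leq\log2/\log(1/\eta)$, which is the stated bound.
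\end{proof}

\subsection{Von Koch curves}

On a suitable curve, \eqref{EQN:Polygon} reduces to a condition on the area between an arc and its chord. The function $u$ below is the height of the horizontal lift of the curve to the Heisenberg group; such lifts of self-similar sets are studied in \cite{BHT}.

\begin{lemma}\label{LEM:Chord}
Let $\V$ be a dense subset of $S\subset\R^2$, let $u:\V\to\R$, and put
\[
\A(x,y)=u(y)-u(x)-\tfrac12x\wedge y.
\]
Suppose that for all $x,y\in\V$ there is a sequence of chains $x=z_0,\dots,z_N=y$ in $S$ along which $\sum_{j<N}|z_{j+1}-z_j|^2\to0$ and $[z_0,\dots,z_N]\to\A(x,y)$. Then for $0<\theta\leq\frac\pi2$, the set $S$ is $R_\theta$-admissible if and only if
\[
4|\A(x,y)|\leq\cot\theta\,|x-y|^2\quad\text{for all }x,y\in\V.
\]
\end{lemma}

\begin{proof}
For necessity, apply \eqref{EQN:Polygon} to the chains, closed by the chord from $y$ to $x$, and pass to the limit. For sufficiency, note that any cycle in $\V$ satisfies $\sum_i\A(x_i,x_{i+1})=-[x_1,\dots,x_N]$. So \eqref{EQN:Polygon} holds on $\V$, and hence on $S$.
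\end{proof}

Identify $\R^2$ with $\mathbb C$. Fix $0<\beta<\frac\pi4$, and set
\[
t=\tan\beta,\qquad w=\frac{1-it}2,\qquad\rho=|w|=\frac1{2\cos\beta},\qquad\xi=1-\rho^2.
\]
Let $\Delta$ be the triangle with vertices $0,w,1$, whose base angles are $\beta$. The maps
\[
f_0(z)=w\bar z,\qquad f_1(z)=w+\bar w\bar z
\]
are orientation-reversing similarities of ratio $\rho$, and $\frac14<\rho^2<\frac12$. The triangle $f_0\Delta$ has vertices $0,\rho^2,w$, and $f_1\Delta$ has vertices $w,\xi,1$. Both lie in $\Delta$. They meet only at $w$, where they are separated by a wedge of angle $\pi-4\beta$.

The \textit{von Koch curve} $\Gamma_\beta$ is the attractor of $f_0$ and $f_1$; the classical curve is $\Gamma_{\pi/6}$. The interior of $\Delta$ verifies the open set condition, so by \cite{hutchinson},
\begin{equation}\label{EQN:KochDim}
\dim_H\Gamma_\beta=\frac{\log2}{\log(2\cos\beta)}.
\end{equation}

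Let $\Pi_0=[0,1]$ and $\Pi_{n+1}=f_0\Pi_n\cup f_1\Pi_n$. Then $\Pi_n$ is a simple polygonal path from $0$ to $1$ with $2^n$ edges of length $\rho^n$. The vertex sets $\V_n$ of these paths increase to a dense subset $\V$ of $\Gamma_\beta$. For $x\in\V_n$, let $u_n(x)$ be the integral of $\frac12z\wedge dz$ along $\Pi_n$ from $0$ to $x$. Passing to $\Pi_{n+1}$ replaces each edge by the other two sides of a triangle of area $\rho^{2n}t/4$. Since $2\rho^2<1$, the limit $u=\lim u_n$ exists on $\V$, and the subpaths of $\Pi_n$ satisfy the hypothesis of Lemma \ref{LEM:Chord}.

The resulting function $\A$ is antisymmetric, and
\begin{equation}\label{EQN:Cocycle}
\A(x,z)=\A(x,y)+\A(y,z)+[x,y,z].
\end{equation}
Let $x^*=1-\bar x$ denote the mirror symmetry of the construction. Since $\A$ is a limit of signed areas,
\begin{equation}\label{EQN:Scaling}
\A(f_jx,f_jy)=-\rho^2\A(x,y),\qquad\A(x^*,y^*)=-\A(x,y).
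\end{equation}
In particular, these maps preserve the ratio $|\A(x,y)|/|x-y|^2$. We first maximize this ratio over chords from an endpoint.

\begin{lemma}\label{LEM:Endpoint}
Let $m=\dfrac{t(5+t^2)}{2(9-t^4)}$. Then $\A(0,\xi)=m\xi^2$, and for every $x\in\V$,
\[
|\A(0,x)|\leq m|x|^2,\qquad|\A(1,x)|\leq m|x-1|^2.
\]
\end{lemma}

\begin{proof}
Let $\sigma=\A(0,1)$. Splitting at $w$ by \eqref{EQN:Cocycle} gives $\sigma=-2\rho^2\sigma+t/4$. As $\rho^2=(1+t^2)/4$, this yields $\sigma=\frac{t}{2(3+t^2)}$. The map $f_1f_1$ sends $0,1$ to $\xi,1$, so $\A(\xi,1)=\rho^4\sigma$. Therefore
\[
\A(0,\xi)=(1-\rho^4)\sigma=\frac{1+\rho^2}{1-\rho^2}\,\sigma\,\xi^2=m\xi^2.
\]
Note also that $\sigma\leq m$ and $t/4\leq m\leq t/2$.

We prove the two inequalities for $x\in\V_n$ by induction on $n$. By symmetry, it suffices to prove the first one at each step. For $n\leq1$ it follows from $\sigma\leq m$ and \eqref{EQN:Scaling}. Let $n\geq2$. If $x\in f_0\V_{n-1}$, it follows from the induction hypothesis and \eqref{EQN:Scaling}.

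Otherwise, $x\in f_1f_0\V_{n-2}\cup f_1f_1\V_{n-2}$. Since $\xi=f_1f_0(1)=f_1f_1(0)$, the induction hypothesis gives $|\A(\xi,x)|\leq m|x-\xi|^2$. Write $x=x_1-ih$ with $x_1,h$ real. By \eqref{EQN:Cocycle}, $\A(0,x)=m\xi^2+\A(\xi,x)-\frac12\xi h$, whence
\[
-m|x|^2+\frac\xi2\,(4mx_1-h)\leq\A(0,x)\leq m|x|^2+\frac\xi2\,\big(4m(\xi-x_1)-h\big).
\]
It remains to check that $4m(\xi-x_1)\leq h\leq4mx_1$ on $f_1\Delta$, and it is enough to do so at the three vertices. This is clear at $\xi$ and at $1$. At $w$ it reads $m(1-t^2)\leq t/2\leq2m$, which follows from $t/4\leq m\leq t/2$.
\end{proof}

\begin{theorem}\label{THM:Koch}
Let $0<\beta<\frac\pi4$ and $t=\tan\beta$, and define $\theta_\beta\in(0,\frac\pi2)$ by
\begin{equation}\label{EQN:Critical}
\cot\theta_\beta=\tan2\beta+\frac{t(5+t^2)}{(9-t^4)\cos^22\beta}.
\end{equation}
If the support of $X$ is $\Gamma_\beta$ and $|\theta|\leq\pi$, then
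\[
W_2(X,R_\theta X)^2=2(1-\cos\theta)\,\E|X|^2\quad\text{if and only if}\quad|\theta|\leq\theta_\beta.
\]
\end{theorem}

\begin{proof}
Put $\omega_0=\pi-4\beta$ and
\[
\Lambda=\frac{m+\frac14\sin\omega_0}{1-\cos\omega_0}=\frac14\cot\theta_\beta.
\]
By Lemma \ref{LEM:Chord}, we must show that the supremum of $|\A(x,y)|/|x-y|^2$ over distinct $x,y\in\V$ is $\Lambda$.

Since $4\Lambda\geq\tan2\beta\geq2t\geq4m$, we have $\Lambda\geq m$. The function $g(\omega)=\Lambda\cos\omega+\frac14\sin\omega$ satisfies $g(\omega_0)=\Lambda-m$. It is nonincreasing on $[\omega_0,\pi]$, because $\cot\omega\leq\cot(\omega_0/2)=\tan2\beta\leq4\Lambda$ for $\omega_0\leq\omega<\pi$.

Let $x,y\in\V$ be distinct. After rescaling the smallest self-similar piece that contains both, and exchanging the points if necessary, we may assume $x\in f_0\V$ and $y\in f_1\V$. Put $p=|x-w|$ and $q=|y-w|$. By Lemma \ref{LEM:Endpoint} and \eqref{EQN:Scaling},
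\[
|\A(x,w)|\leq mp^2,\qquad|\A(w,y)|\leq mq^2.
\]
If $pq=0$, the ratio is at most $m\leq\Lambda$. Otherwise, the angle $\omega$ between $x-w$ and $y-w$ lies in $[\omega_0,\pi]$. By \eqref{EQN:Cocycle} and the law of cosines,
\begin{align*}
\Lambda|x-y|^2-|\A(x,y)|&\geq\Lambda(p^2+q^2-2pq\cos\omega)-m(p^2+q^2)-\tfrac12pq\sin\omega\\
&=(\Lambda-m)(p^2+q^2)-2pq\,g(\omega)\\
&\geq(\Lambda-m)(p-q)^2\geq0.
\end{align*}

To see that $\Lambda$ is attained, take $y=f_1f_0(\xi)$ and $x=y^*$. The map $f_1f_0$ preserves orientation and sends $[0,1]$ to $[w,\xi]$. So $x$ and $y$ lie on the two sides of the wedge, with $p=q$ and $\omega=\omega_0$. By Lemma \ref{LEM:Endpoint} and \eqref{EQN:Scaling}, $\A(x,w)=\A(w,y)=mq^2$. Also $[x,w,y]=\frac12q^2\sin\omega_0$ is positive, so equality holds at each step above.
\end{proof}

\begin{example}
For the classical von Koch curve, $t^2=\frac13$ and $\cot\theta_{\pi/6}=\frac95\sqrt3$. The natural self-similar measure on this curve gives no mass to sets of dimension $1$, so McCann's version of Brenier's theorem \cite{mccann} applies to it. For $|\theta|\leq\theta_{\pi/6}$, the rotation is therefore the unique optimal map, and it coincides with the gradient of a convex function almost everywhere with respect to this measure.
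\end{example}

\subsection{The maximal dimension}

The right side of \eqref{EQN:Critical} increases continuously from $0$ to $\infty$ as $\beta$ runs over $(0,\frac\pi4)$. Each $\theta\in(0,\frac\pi2)$ is thus equal to $\theta_\beta$ for exactly one $\beta$. Let $s(\theta)\in(1,2)$ be the dimension \eqref{EQN:KochDim} of the corresponding curve. Putting the preceding results together gives the main theorem.

\begin{theorem}\label{THM:Main}
We have $D(\frac\pi2)=1$, and $D(\theta)=0$ for $\frac\pi2<\theta\leq\pi$. For $0<\theta<\frac\pi2$,
\[
s(\theta)\leq D(\theta)\leq2-\sqrt{\tan(\theta/2)}.
\]
Moreover, $2-D(\theta)\asymp\sqrt\theta$ and $D(\theta)-1\asymp\cos^2\theta$ on $(0,\frac\pi2]$, and
\[
\frac1{\sqrt2}\leq\liminf_{\theta\downarrow0}\frac{2-D(\theta)}{\sqrt\theta}\leq\limsup_{\theta\downarrow0}\frac{2-D(\theta)}{\sqrt\theta}\leq\frac{\sqrt3}{\log2}.
\]
\end{theorem}

\begin{proof}
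The values for $\theta\geq\frac\pi2$ were noted after Proposition \ref{PROP:Polygon}. The first display follows from Theorem \ref{THM:Koch} and Proposition \ref{PROP:Upper}.

If $\beta=\frac\pi4-\varepsilon$ and $\varepsilon\to0$, then $\cot\theta_\beta\sim\frac3{16}\varepsilon^{-2}$ and $2-\dim_H\Gamma_\beta\sim4\varepsilon/\log2$. If $\beta\to0$, then $\cot\theta_\beta\sim\frac{23}9\beta$ and $\dim_H\Gamma_\beta-1\sim\beta^2/(2\log2)$. Hence
\[
2-s(\theta)\sim\frac{\sqrt{3\theta}}{\log2}\quad(\theta\to0),\qquad s(\theta)-1\sim\frac{81\cos^2\theta}{1058\log2}\quad\left(\theta\to\frac\pi2\right).
\]
Since $s$ is continuous with values in $(1,2)$, it follows that
\begin{equation}\label{EQN:sOrder}
2-s(\theta)\asymp\sqrt\theta,\qquad s(\theta)-1\asymp\cos^2\theta\qquad\text{on }(0,\tfrac\pi2).
\end{equation}
In the other direction, $2-D(\theta)\geq\sqrt{\theta/2}$. The bound $D(\theta)-1=O(\cos^2\theta)$ follows from Proposition \ref{PROP:Flat} near $\frac\pi2$ and from $D(\theta)\leq2$ elsewhere.
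\end{proof}

\subsection{Bounded densities}

When $X$ has a density, some coupling is strictly cheaper than the rotation. We now determine how small the saving can be. Let $\Gap_*(\theta,M)$ be the infimum of $\Gap(X,R_\theta)$ over all $X$ that take values in the closed unit disc and have density at most $M$.

\begin{theorem}\label{THM:Gap}
For $0<\theta\leq\frac\pi2$ and $M\geq\frac1\pi$,
\[
\Gap_*(\theta,M)\geq\tfrac14\,(32\pi M)^{-2/\sqrt{\tan(\theta/2)}}.
\]
The exponent has the correct order: there are absolute constants $c_1,c_2,M_0>0$ such that for all $0<\theta\leq\frac\pi2$ and $M\geq M_0$,
\[
M^{-c_2/\sqrt\theta}\leq\Gap_*(\theta,M)\leq M^{-c_1/\sqrt\theta}.
\]
\end{theorem}

\begin{proof}
Let $\varphi$ be as in the last assertion of Theorem \ref{THM:Duality} with $Y=R_\theta X$. Define $v$ by \eqref{EQN:v}, and put $Z=X+R_\theta X$. By \eqref{EQN:FY},
\[
\Gap(X,R_\theta)=2\,\E\big[\varphi(X)+\varphi^*(R_\theta X)-\bracket{X,R_\theta X}\big]\geq\tfrac12\E|v(Z)|^2.
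\]
The vector $Z$ lies in a disc of radius $r_0=2\cos(\theta/2)\geq1$ and has density at most $M/r_0^2$. Theorem \ref{THM:Sublevel} gives $\mathbb P(|v(Z)|<r)\leq16\pi Mr^{\sqrt k}$. For $r=(32\pi M)^{-1/\sqrt k}$ this probability is at most $\frac12$, so $\Gap(X,R_\theta)\geq r^2/4$. This proves both lower bounds.

For the upper bound, suppose that $X$ and $X'$ take values in the unit disc, with $|X-X'|\leq\varepsilon$ and $\Gap(X',R_\theta)=0$. By the triangle inequality,
\[
\big(\E|X-R_\theta X|^2\big)^{\frac12}\leq W_2(X',R_\theta X')+2\varepsilon\leq W_2(X,R_\theta X)+4\varepsilon.
\]
The left side and $W_2(X,R_\theta X)$ are each at most $2$, so $\Gap(X,R_\theta)\leq16\varepsilon$.

Let $\theta=\theta_\beta\leq\frac\pi4$ and $s=s(\theta)$. In this range, $t=\tan\beta$ is at least an absolute constant $t_0>0$. Take $X$ uniform on the union of the $2^n$ images of $\Delta$ under $n$-fold compositions of $f_0$ and $f_1$. This union has area $\frac t4(2\rho^2)^n=\frac t4\rho^{n(2-s)}$, and each of its points is within $\rho^n$ of the admissible set $\V_n$. For $M\geq(128/t_0)^2$, choose the largest $n\geq0$ for which the area is at least $1/M$. Since $\rho>\frac12$ and $2-s<1$,
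\[
\Gap_*(\theta,M)\leq16\rho^n\leq32\Big(\frac{tM}4\Big)^{-\frac1{2-s}}\leq\Big(\frac{t_0M}{128}\Big)^{-\frac1{2-s}}\leq M^{-\frac1{2(2-s)}}.
\]
The claim now follows from \eqref{EQN:sOrder}.

For $\frac\pi4\leq\theta\leq\frac\pi2$ and $M\geq256$, take $X$ uniform on $[-\frac12,\frac12]\times[0,\frac1M]$, and let $X'$ be its projection to the first axis. This gives $\Gap_*(\theta,M)\leq16/M\leq M^{-1/2}$.
\end{proof}

For a fixed $M\geq M_0$, the guaranteed saving thus vanishes faster than any power of $\theta$, although the cost of the rotation is of order $\theta^2$.

\subsection{Affine maps}

Let $A_s$ and $A_a$ denote the symmetric and antisymmetric parts of $A\in\R^{n\times n}$.

\begin{theorem}\label{THM:Affine}
Suppose that $A_s$ is positive definite and $A_a\neq0$. List the nonzero eigenvalues of $A_s^{-1}A_a$, with multiplicity, as $\pm i\tan\theta_j$, where $\frac\pi2>\theta_1\geq\dots\geq\theta_l>0$. Then, with an absolute constant $C$,
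\[
\sqrt{\tan(\theta_1/2)}\leq n-D(A)\leq\sum_{j=1}^l\big(2-s(\theta_j)\big)\leq C\sum_{j=1}^l\sqrt{\theta_j}.
\]
If $n=2$, then $D(A)=D(\theta_1)$.
\end{theorem}

\begin{proof}
The matrix $A_s^{-1/2}AA_s^{-1/2}$ is the identity plus an antisymmetric matrix. In a suitable orthonormal basis it has the blocks $I+\tan\theta_j\,J=R_{\theta_j}/\cos\theta_j$ and an identity block. Hence $A=L^\top QL$, with $L$ invertible and $Q=R_{\theta_1}\oplus\dots\oplus R_{\theta_l}\oplus I_{n-2l}$. By \eqref{EQN:CM}, a set $S$ is $A$-admissible if and only if $LS$ is $Q$-admissible. So $D(A)=D(Q)$, which settles the last claim.

The sum in \eqref{EQN:CM} splits over the blocks of $Q$. The product of $[0,1]^{n-2l}$ and the von Koch curves with critical angles $\theta_1,\dots,\theta_l$ is therefore $Q$-admissible. Its Hausdorff dimension is at least $n-2l+\sum_js(\theta_j)$. With \eqref{EQN:sOrder}, this gives the second and third inequalities.

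For the first, let $S$ be compact and $Q$-admissible, and choose $\varphi$ with $Qx\in\partial\varphi(x)$ on $S$. Let a prime denote the first two coordinates of a vector, put $k=\tan(\theta_1/2)$, and define $v:\R^n\to\R^2$ by
\[
v(z)=\frac{G_\varphi(z)'+kJz'}{1+k}.
\]
This map is $1$-Lipschitz, and it vanishes on $(I+Q)S$ by Lemma \ref{LEM:Minty}. Its restriction to each plane parallel to the first coordinate plane has curl $\frac{2k}{1+k}$. By Theorem \ref{THM:Sublevel} on each such plane and Fubini's theorem, the $r$-neighborhood of $(I+Q)S$ has volume $O(r^{\sqrt k})$. Since $I+Q$ is invertible, $\dim_HS\leq n-\sqrt k$.
\end{proof}

\begin{example}
The compositions of a scaling, a rotation, and a translation considered in \cite{HK} have linear part $A=R_\theta\operatorname{diag}(\lambda_1,\lambda_2)$ with $\lambda_1,\lambda_2>0$. Let $0<\theta<\frac\pi2$. Here $A_a=aJ$ with $a=\frac12(\lambda_1+\lambda_2)\sin\theta$, while $A_s$ has positive trace and determinant $\lambda_1\lambda_2-a^2$. Thus $D(A)=D(\theta_1)$, where
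\[
\sin\theta_1=\frac{\lambda_1+\lambda_2}{2\sqrt{\lambda_1\lambda_2}}\,\sin\theta,
\]
provided that the right side is less than $1$. Anisotropic scaling therefore increases the effective angle.
\end{example}

\section{Applications to curves and surfaces}

\subsection{Rotated letters}

Let $S$ be a finite tree made of rectifiable arcs, and let $u(x)$ be the integral of $\frac12z\wedge dz$ along $S$ from a fixed root to $x$. Inscribed polygons satisfy the hypothesis of Lemma \ref{LEM:Chord}, and $\A(x,y)$ is the signed area between the path from $x$ to $y$ and its chord. This gives exact distances for two of the three letters constructed in \cite{HK}. Throughout, $|\theta|\leq\pi$.

\begin{example}[Letter C]
Let $X$ be uniform on a semicircle of radius $1$, translated to have mean zero, so that $\E|X|^2=1-4/\pi^2$. For an arc of angle $\alpha\in(0,\pi]$,
\[
\frac{4|\A(x,y)|}{|x-y|^2}=\frac{\alpha-\sin\alpha}{1-\cos\alpha}.
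\]
The numerator and denominator vanish at $0$, and the quotient of their derivatives is the increasing function $\tan(\alpha/2)$. So the ratio is increasing, with maximum $\pi/2$. Hence
\[
W_2(X,R_\theta X)^2=2\Big(1-\frac4{\pi^2}\Big)(1-\cos\theta)\quad\text{if and only if}\quad|\theta|\leq\arctan\frac2\pi.
\]
\end{example}

\begin{example}[Letter T]
Let $X$ be uniform on $([-1,1]\times\{\frac12\})\cup(\{0\}\times[-\frac32,\frac12])$, so that $\E|X|^2=\frac16+\frac5{12}=\frac7{12}$. The area $\A(x,y)$ vanishes unless one point is on the bar and the other is on the stem. If these points are at distances $p$ and $q$ from the junction, then $4|\A(x,y)|/|x-y|^2=2pq/(p^2+q^2)$, whose maximum is $1$. Hence
\[
W_2(X,R_\theta X)^2=\frac76(1-\cos\theta)\quad\text{if and only if}\quad|\theta|\leq\frac\pi4.
\]
\end{example}

\begin{example}[Letter A]
This letter contains the boundary of a triangle. Subdividing its sides keeps the enclosed area fixed and sends the sum of squares in \eqref{EQN:Polygon} to zero. So \eqref{EQN:Trivial} is strict for $0<|\theta|\leq\frac\pi2$, and it is strict for larger angles because the support has more than one point.
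\end{example}

Suppose that the support of $X$ is $R_{\theta_0}$-admissible, where $0<\theta_0\leq\frac\pi2$. Then
\[
W_2(R_\theta X,R_{\theta'}X)=(\E|X|^2)^{\frac12}\,|e^{i\theta}-e^{i\theta'}|\qquad\text{for }\theta,\theta'\in[0,\theta_0].
\]
The Wassmap embedding \cite{wassmap} of these copies therefore lies exactly on a circular arc and recovers the angles up to a rigid motion.

\subsection{Characteristic sets}

Consider the first Heisenberg group, normalized so that its horizontal planes are the kernels of $dz_3-z_1\,dz_2+z_2\,dz_1$. The graph of $u:\R^2\to\R$ is tangent to these planes exactly above the set
\[
\Sigma(u)=\{z\in\R^2:\nabla u(z)=Jz\}.
\]
The next result makes the theorem of Balogh \cite{balogh} quoted in the introduction quantitatively sharp.

\begin{corollary}\label{COR:Balogh}
Let $L\geq1$. If $\nabla u$ is $L$-Lipschitz on $\R^2$, then $\dim_H\Sigma(u)\leq2-L^{-1/2}$. Conversely, there is such a function $u$ with $\dim_H\Sigma(u)\geq2-CL^{-1/2}$, where $C$ is an absolute constant.
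\end{corollary}

\begin{proof}
The field $v=(Jz-\nabla u)/(1+L)$ vanishes on $\Sigma(u)$ and satisfies the hypotheses of Theorem \ref{THM:Sublevel} with $k=1/L$. The upper bound follows as in Proposition \ref{PROP:Upper}, applied to bounded parts of $\Sigma(u)$.

For the converse, let $\theta=2\arctan(1/L)\leq2/L$. Let $S$ be the von Koch curve with critical angle $\theta$, or a segment if $L=1$. Choose $\varphi$ with $R_\theta x\in\partial\varphi(x)$ on $S$, and choose $u$ with $\nabla u=-LG_\varphi$. By \eqref{EQN:v} and \eqref{EQN:FY}, $\Sigma(u)$ contains $(I+R_\theta)S$. The lower bound now follows from \eqref{EQN:sOrder}.
\end{proof}

\section{Conclusion}

A rotation through an acute angle $\theta$ can be an optimal transport map on a set of dimension larger than $1$, and the least possible codimension is of order $\sqrt\theta$. The same square root governs how nearly optimal a rotation can be for a bounded density. Our bounds give the order of $2-D(\theta)$ and of $D(\theta)-1$, but they do not give the value of $D(\theta)$ at any acute angle. We leave the following questions open.
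\begin{itemize}
\item Does $(2-D(\theta))/\sqrt\theta$ converge as $\theta\to0$? By Theorem \ref{THM:Main}, its limit points lie between $0.70$ and $2.50$.
\item Is the supremum defining $D(\theta)$ attained by a connected set?
\item The two sides of Theorem \ref{THM:Affine} can differ by a factor of order $n$. What is the correct dependence on the dimension?
\end{itemize}

\end{document}
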